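# Limits of strong duality in conic programming over a fixed cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth strongly convex function $f$ on a $q$-dimensional cube is the optimal value function of a conic program whose primal and dual optima are always attained, provided that the cone may depend on $f$. We determine what remains when the cone $K\subseteq\mathbb R^n$ is chosen first. For every closed convex cone $K$ and almost every $f$, in the sense of an arbitrarily small random perturbation, a program over $K$ with an affinely parametrized right-hand side and value function $f$ has a primal-dual optimal pair with zero gap for at most $\lfloor (n+q)^2/4\rfloor-1$ parameter values. If $n\le q+3$, no such program exists. For every $n\ge q+4$ we construct a proper cone that attains the bound for almost every $f$. We also show that, over any fixed cone and in the worst case over normalized Lipschitz convex functions, feasible pairs with gap at most $\varepsilon$ need norm exponential in $\varepsilon^{-q/2}$, and that this rate is attained.

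*Keywords:* convex conic programming, strong duality, attainment, universal cones

*2020 MSC:* 90C25, 90C46, 52A20

## 1. Introduction

Strong duality theorems for conic programs come in primal-dual pairs. Trnovská and Hrdina [1] develop them for general convex cones. Each of their closedness, interiority and recession conditions yields a zero duality gap together with an optimal solution on *one* side [1, Theorems 15, 16 and 21]. They also characterize when the optimal solution set is nonempty and bounded [1, Theorem 17]. One would like to have optimal solutions on *both* sides, either from a better theorem or from a better conic formulation of the problem.

If the cone can be tailored to the problem, this is easy: a smooth strongly convex function on a cube is the value function of a program over the cone generated by its epigraph, and both sides are strictly feasible. The aim of this paper is to find the exact limit of such improvements when the cone is arbitrary but chosen in advance.

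Fix a closed convex cone $K\subseteq\mathbb R^n$ and let the right-hand side depend affinely on $q$ parameters. We prove that for almost every smooth strongly convex $f$, every program over $K$ with value function $f$ has zero gap and optimal solutions on both sides for at most
$$\left\lfloor (n+q)^2/4\right\rfloor-1$$
parameter values. This counts the values at which the conclusion is true, so it limits every possible sufficient condition. For $n\ge q+4$ the bound is attained by a cone over which the gap is always zero and the dual optimal set is always nonempty and bounded. For $n\le q+3$ almost no $f$ has a formulation at all. For example, with one parameter the least possible dimension is five, and the best five-dimensional cone gives exactly eight such values.

These results contrast with genericity theorems, which show that almost all *data* are well behaved [2, 3]: almost all *value functions* can come only from exceptional data. Over a semialgebraic cone only semialgebraic value functions occur, so the question belongs to the setting of general cones adopted in [1].

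The closest earlier work concerns universal convex bodies. Bessaga [4] proved that no finite-dimensional normed space contains isometric copies of all two-dimensional ones, and Klee [5] extended the method to sections of convex bodies. Their Lipschitz dimension count is the ancestor of our Lemma 7. It concerns sections through interior points, which correspond to programs that are strictly feasible on both sides. Grząślewicz [6] showed that boundary sections behave differently: one compact convex set in $\mathbb R^{p+2}$ has all compact convex subsets of the unit ball of $\mathbb R^p$ among its sections. Our cones are variants of his construction, and the existence of formulations in dimension $q+4$ is essentially his. Our contribution is the exact amount of strong duality that such degenerate formulations allow.

Contacts have been counted against parameters for minimal ellipsoids [7] and for linear extensions of generic polygons [8]. Lifts over a given cone are studied in [9]. Linear images of fixed entropy and rank cones are studied in [10], including the algorithmic complexity of their closedness.

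Section 2 contains the definitions. In Section 3 we bound the number of contacts between a random function and a conic formulation, using weak duality and a covering estimate for faces of codimension at least two. Section 4 gives the resulting bound, the cone that attains it, and the growth rate of nearly optimal solutions. Three auxiliary proofs are in the appendix.

## 2. Preliminaries

### 2.1. Cones and faces

We write $K^*$ for the dual cone of a convex cone $K$ and $\operatorname{lin}(K)$ for its span. A cone is *solid* if it has interior points, and *proper* if it is closed, convex, solid and contains no line.

Let $K\subseteq\mathbb R^n$ be a solid closed convex cone. A *facet* is a face of dimension $n-1$. The relative interiors of the facets are disjoint open subsets of the boundary. Hence there are countably many facets, and the union $\operatorname{skel}(K)$ of the faces of dimension at most $n-2$ is closed.

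We use the following facts [11, Sections 6 and 16].

- (p1) If a subspace $L$ meets the interior of a closed convex cone $K$, then $(K\cap L)^*=K^*+L^\perp$.
- (p2) If a subspace $L$ meets the interior of a convex set $G$, then $\operatorname{relint}(G\cap L)=\operatorname{int}(G)\cap L$ and $\operatorname{cl}(G\cap L)=\operatorname{cl}(G)\cap L$.
- (p3) Linear maps commute with taking relative interiors of convex sets. Convex sets with the same closure have the same relative interior.

### 2.2. Conic models of a convex function

Throughout, $q\ge1$ and
$$\Omega=(-1,1)^q,\qquad k=q+2,\qquad N(n)=\lfloor (n+q)^2/4\rfloor .$$
For a closed convex cone $K\subseteq\mathbb R^n$ and $\xi\in\Omega$, consider the programs
$$p^*(\xi)=\inf\{c^Tx \mid Ax=b+B\xi,\ x\in K\}, \tag{1}$$
$$d^*(\xi)=\sup\{(b+B\xi)^Ty \mid A^Ty+s=c,\ s\in K^*\}. \tag{2}$$
The number of rows of $A$ is arbitrary. The optimal solution sets are $\mathcal P^*(\xi)$ and $\mathcal D^*(\xi)$. A program is *strictly feasible* if it has a feasible point with $x\in\operatorname{relint}(K)$ or $s\in\operatorname{relint}(K^*)$, respectively.

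**Theorem 1** ([12, Theorem 2.4.1], [1, Corollary 18])**.** *Let $K$ be proper and let $A$ have full row rank.*

*a) If one of the programs is strictly feasible and has a finite value, then the other has an optimal solution and $p^*(\xi)=d^*(\xi)$.*

*b) The optimal set of one program is nonempty and bounded if and only if that program is feasible and the other is strictly feasible.*

**Definition 2.** The data $(A,b,B,c)$ form a *model* of $f:\Omega\to\mathbb R$ over $K$ if $p^*=f$ on $\Omega$. A point $\xi\in\Omega$ is *exact* if $p^*(\xi)=d^*(\xi)$ and both optimal sets are nonempty.

Let $\mathcal F$ be the set of $C^\infty$ functions on $\operatorname{cl}(\Omega)$ whose Hessian is everywhere positive definite. For $f\in\mathcal F$, let $C_f\subseteq\mathbb R^k$ be the closed convex cone generated by the vectors $(1,\xi,r)$ with $\xi\in\Omega$ and $r\ge f(\xi)$. Minimizing $r$ subject to $(1,\xi,r)\in C_f$ is a model over $C_f$. By Theorem 1, all its points are exact and both optimal sets are bounded.

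### 2.3. Random convex functions

Let $\mathcal B$ be the countable family of closed balls $U$ with rational centre and radius whose concentric double $2U$ lies in $\Omega$. Choose smooth functions $\phi_U$ equal to $1$ on $U$ and to $0$ outside $2U$. Given $f_0\in\mathcal F$, put
$$f=f_0+\sum_{U\in\mathcal B}\phi_U\ell_U .$$
Here the $\ell_U$ are affine functions whose coefficients are independent and uniformly distributed in $[-\delta_U,\delta_U]$. The numbers $\delta_U>0$ are so small that the series and each of its derivatives converge uniformly in the point and the coefficients, and every sum belongs to $\mathcal F$.

The phrase *almost every $f$* refers to any one such distribution. Since $f_0$ is arbitrary and the $\delta_U$ may be arbitrarily small, our almost-everywhere statements hold on $C^\infty$-dense subsets of $\mathcal F$. The exceptional null sets may depend on $K$.

Call $U_0,\dots,U_\nu\in\mathcal B$ *separated* if their doubles are disjoint. After the coefficients belonging to all other balls have been fixed, there is a fixed $h\in\mathcal F$ such that
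$$f=h+\ell_{U_i}\quad\text{on }U_i,\qquad i=0,\dots,\nu. \tag{3}$$
Any $\nu$ distinct points of $\Omega$ lie, one each, in the balls $U_1,\dots,U_\nu$ of some separated family $U_0,\dots,U_\nu$.

### 2.4. Linear relations

For $f\in\mathcal F$, encode a point of the graph and its tangent hyperplane by
$$u_f(\xi)=(1,\xi,f(\xi)),\qquad v_f(\xi)=\big(\nabla f(\xi)^T\xi-f(\xi),\,-\nabla f(\xi),\,1\big).$$
Then $v_f(\xi)^Tu_f(\xi)=0$. The vectors $u_f(\xi)$ span $\mathbb R^k$, because $f$ is not affine. The vectors $v_f(\xi)$ also span $\mathbb R^k$. Indeed, if $(\tau,\zeta,r)$ is orthogonal to all of them, differentiation gives $\nabla^2f(\xi)(\tau\xi-\zeta)=0$ on $\Omega$. Hence $\tau=0$, $\zeta=0$, and then $r=0$.

A *relation* is a linear subspace $\Lambda\subseteq\mathbb R^n\times\mathbb R^k$. Put
$$\Lambda(K)=\{u\mid (x,u)\in\Lambda\text{ for some }x\in K\},$$
$$\Lambda^\#=\{(s,v)\mid s^Tx=v^Tu\text{ for all }(x,u)\in\Lambda\}.$$
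Then $\Lambda^{\#\#}=\Lambda$. Let $\rho(\Lambda,\Lambda')$ be the operator norm of the difference of the orthogonal projectors onto $\Lambda$ and $\Lambda'$. Suppose that $(x,u)\in\Lambda$, $(s,v)\in\Lambda'^\#$, $x\in K$ and $s\in K^*$. Since $(s,-v)\perp\Lambda'$ and $x^Ts\ge0$, we obtain a stable form of weak duality:
$$u^Tv\ \ge\ -\rho(\Lambda,\Lambda')\,\|(x,u)\|\,\|(s,v)\|. \tag{4}$$

**Definition 3.** A point $\xi\in\Omega$ is a *contact* of $\Lambda$ with $f$ if there are $x\in K$ and $s\in K^*$ such that
$$(x,u_f(\xi))\in\Lambda,\qquad (s,v_f(\xi))\in\Lambda^\#.$$
It is an *$R$-contact* if these two vectors can be chosen of norm at most $R$.

A convex cone $C$ *fits* $f$ if $u_f(\xi)\in\operatorname{cl}(C)$ and $v_f(\xi)\in C^*$ for all $\xi\in\Omega$. The relation $\Lambda$ is a *primal representation* of $f$ if $\Lambda(K)$ fits $f$. It is a *dual representation* if $(\Lambda^\#(K^*))^*$ fits $f$.

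Interchanging $(K,\Lambda,u_f)$ and $(K^*,\Lambda^\#,v_f)$ preserves contacts and interchanges the two kinds of representation. A cone $C$ fits at most one function, namely $f(\xi)=\min\{r\mid(1,\xi,r)\in\operatorname{cl}(C)\}$.

**Lemma 4.** *For a model of $f\in\mathcal F$, the relation*
$$\Lambda=\{(x,(\tau,\zeta,r))\mid Ax=\tau b+B\zeta,\ c^Tx=r\} \tag{5}$$
*is a primal representation of $f$, and every exact point is a contact.*

*Proof.* A minimizing sequence in (1) shows that $u_f(\xi)\in\operatorname{cl}(\Lambda(K))$. If $(\tau,\zeta,r)\in\Lambda(K)$, $\tau>0$ and $\zeta/\tau\in\Omega$, then $r\ge\tau f(\zeta/\tau)$, and so $v_f(\xi)^T(\tau,\zeta,r)\ge0$. Thus $u_f(\xi)$ is a local minimizer of the linear function $v_f(\xi)^Tu$ on $\operatorname{cl}(\Lambda(K))$. It is therefore a global minimizer, which gives $v_f(\xi)\in\Lambda(K)^*$.

Every dual feasible $(y,s)$ satisfies
$$\big(s,(-b^Ty,-B^Ty,1)\big)\in\Lambda^\#. \tag{6}$$
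Let $x$ and $(y,s)$ be optimal at an exact point $\xi$. Then $(x,u_f(\xi))\in\Lambda$. The affine function $\zeta\mapsto(b+B\zeta)^Ty$ supports $f$ at $\xi$, so the second component in (6) is $v_f(\xi)$. $\square$

**Lemma 5.** *Each of the following conditions is Borel in the pair consisting of $\Lambda$ and the random coefficients of $f$: $\Lambda$ has a contact with $f$ in a given $U\in\mathcal B$; $\Lambda$ is a primal representation of $f$; $\Lambda$ is a dual representation of $f$.*

The proof is in the appendix. The events considered in Section 3 are projections of Borel sets. They are therefore measurable [13, Theorem 21.10], and Fubini's theorem applies to them.

## 3. Contacts with a random convex function

In this section $K\subseteq\mathbb R^n$ is a fixed closed convex cone. Affine functions are identified with their coefficient vectors in $\mathbb R^{q+1}$.

### 3.1. Families of relations

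We first show that each contact costs one dimension, with no regularity assumption on $K$. The use of $\xi+g$ below is Minty's device for parametrizing monotone sets [14].

**Lemma 6.** *Fix $h\in\mathcal F$ and $R\ge1$. Let $\Theta$ be a family of relations of diameter at most $\varepsilon\in(0,1]$. The affine functions $\ell$ such that $h+\ell$ has an $R$-contact with some member of $\Theta$ lie in a Borel set of measure $O(\varepsilon)$. The constant depends only on $h$, $R$ and $q$.*

*Proof.* To each such contact associate the triple $(\xi,r,g)$, where $r=(h+\ell)(\xi)$ and $g=\nabla(h+\ell)(\xi)$. Then $\|g\|\le R$. For two triples, (4) gives
$$\Delta:=r-r'-g'^T(\xi-\xi')\ge-R^2\varepsilon,\qquad \Delta':=r'-r-g^T(\xi'-\xi)\ge-R^2\varepsilon .$$
Divide the triples into $O(\varepsilon^{-q/2})$ classes, in each of which $\xi+g$ varies by at most $\sqrt\varepsilon$. Since $\Delta+\Delta'=(g-g')^T(\xi-\xi')$, two triples in one class satisfy
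$$\|\xi-\xi'\|^2+\|g-g'\|^2+2\Delta+2\Delta'\le\varepsilon .$$
Hence $\|\xi-\xi'\|^2$, $\|g-g'\|^2$ and $|\Delta'|$ are all $O(\varepsilon)$.

Fix a representative $(\xi',r',g')$ of a class. If $\ell$ produces a triple in this class, Taylor expansion at $\xi$ gives
$$(h+\ell)(\xi')=r'+O(\varepsilon),\qquad \nabla(h+\ell)(\xi')=g'+O(\sqrt\varepsilon).$$
The map $\ell\mapsto(\ell(\xi'),\nabla\ell)$ preserves volume. So these $\ell$ lie in a parallelepiped of measure $O(\varepsilon^{1+q/2})$. Summing over the classes proves the lemma. $\square$

Call a subset of a Euclidean space *$D$-thin* if it is a countable union of sets, each of which can be covered by $O(\varepsilon^{-D})$ sets of diameter at most $\varepsilon$ as $\varepsilon\to0$. We write $\mathcal H^a$ for $a$-dimensional Hausdorff measure.

**Lemma 7.** *Let $Z$ be $D$-thin and let $\theta\mapsto\Lambda_\theta$ be locally Lipschitz on $Z$. Fix $h\in\mathcal F$ and $U_1,\dots,U_\nu\in\mathcal B$. For $\ell=(\ell_1,\dots,\ell_\nu)$, let $Z(\ell)$ be the set of $\theta\in Z$ such that $\Lambda_\theta$ has a contact with $h+\ell_i$ in $U_i$ for every $i$. For Lebesgue almost every $\ell$, the set $Z(\ell)$ is empty if $\nu>D$, and has $\sigma$-finite $\mathcal H^{D-\nu}$ measure if $\nu\le D$.*

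*Proof.* By taking countable unions, we may assume that the map is Lipschitz, that $Z$ itself satisfies the covering bound, and that only $R$-contacts are counted for a fixed $R$.

Divide $Z$ into $O(\varepsilon^{-D})$ pieces of diameter at most $\varepsilon$. By Lemma 6, the tuples $\ell$ for which $Z(\ell)$ meets a given piece lie in a product of Borel sets, of total measure $O(\varepsilon^\nu)$. Let $m_\varepsilon(\ell)$ be the sum of the indicator functions of these products. Then $Z(\ell)$ meets at most $m_\varepsilon(\ell)$ pieces, and $\int m_\varepsilon=O(\varepsilon^{\nu-D})$. Fatou's lemma along $\varepsilon=2^{-j}$ gives
$$\liminf \varepsilon^{D-\nu}m_\varepsilon(\ell)<\infty$$
for almost every $\ell$. If $\nu\le D$, this bounds the Hausdorff measure. If $\nu>D$, it forces $m_\varepsilon(\ell)=0$ for some $\varepsilon$. $\square$

**Corollary 8.** *For almost every $f$, every relation has only finitely many contacts with $f$.*

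*Proof.* Let $Z$ be the set of all orthogonal projectors, $D=(n+k)^2$ and $\nu=D+1$. Apply (3), Lemma 7 and Fubini's theorem to each of the countably many separated families of balls. $\square$

### 3.2. Faces of codimension at least two

Let $K$ be solid, $n\ge2$ and $l\ge1$. Denote by $\mathcal T_l(K)$ the set of $n\times l$ matrices $(x,w_1,\dots,w_{l-1})$ such that $x\in\operatorname{skel}(K)$ and $x\pm\delta w_i\in K$ for all $i$ and some $\delta>0$. This set is $\sigma$-compact.

The next estimate is in the spirit of Ewald, Larman and Rogers [15]. Its exponent depends on the exclusion of facets, and we give a direct proof.

**Lemma 9.** *The set $\mathcal T_l(K)$ is $(l(n-2)+1)$-thin.*

*Proof.* We may assume $K\ne\mathbb R^n$. In suitable linear coordinates, $K$ is the epigraph of a finite sublinear function $\gamma$ on $\mathbb R^{n-1}$. Let $\Sigma$ be the set of points that have no neighbourhood on which $\gamma$ is affine. Every $x\in\operatorname{skel}(K)$ has the form $(\eta,\gamma(\eta))$ with $\eta\in\Sigma$.

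If $x\pm w\in K$, convexity forces $w=(\omega,\gamma(\eta+\omega)-\gamma(\eta))$, with $\gamma$ affine on $[\eta-\omega,\eta+\omega]$. Since $\gamma$ is Lipschitz and $\delta$ may be taken rational, it suffices to cover bounded sets of tuples $(\eta,\omega_1,\dots,\omega_{l-1})$ of this kind.

Let $V$ be a closed ball with centre $o$ and radius $\varepsilon$. Let $W$ be the set of all $\omega$ such that $\gamma$ is affine on $[\eta-\omega,\eta+\omega]$ for some $\eta\in V\cap\Sigma$. We claim that there is a unit vector $a$ with
$$|a^T\omega|\le4\varepsilon\qquad\text{for all }\omega\in W. \tag{7}$$

Suppose not. Subtract a supporting affine function at $o$ to obtain $\tilde\gamma\ge0$ with $\tilde\gamma(o)=0$, and put $\mu=\max_V\tilde\gamma$. On each segment in the definition of $W$, the function $\tilde\gamma$ is affine and nonnegative. So it is at most $2\mu$ at both endpoints. For every unit vector $a$, one such endpoint $p$ satisfies $a^T(p-o)>3\varepsilon$. By separation, the closed convex set $\{\tilde\gamma\le2\mu\}$ contains the ball of radius $3\varepsilon$ about $o$.

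Convexity and $\tilde\gamma(o)=0$ now give $\mu\le2\mu/3$. Hence $\mu=0$, and $\tilde\gamma$ vanishes on the larger ball. Then $V\cap\Sigma$ and $W$ are empty, a contradiction.

A bounded set of points $\eta$ is covered by $O(\varepsilon^{-(n-1)})$ balls $V$. For each of them, (7) confines every bounded $\omega_i$ to $O(\varepsilon^{-(n-2)})$ balls of radius $\varepsilon$. The total exponent is $n-1+(l-1)(n-2)=l(n-2)+1$. $\square$

**Lemma 10.** *Let $K$ be solid and $1\le l\le n-2$. For almost every $f$ the following holds. If a primal representation $\Lambda$ of $f$ is the column space of $\binom XY$, where $X\in\mathcal T_l(K)$ has rank $l$, then it has fewer than $l(n+q-l)$ contacts with $f$. The same holds for dual representations, with $K^*$ and $\Lambda^\#$ in place of $K$ and $\Lambda$.*

*Proof.* Put $\nu=l(n+q-l)$ and fix separated balls $U_0,\dots,U_\nu$. It suffices to show that, almost surely, no such representation has a contact in each of $U_1,\dots,U_\nu$. Fix all other coefficients, so that (3) holds.

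A representation must have $Y\ne0$. Let $Z$ be the set of pairs $(X,Y)$ with $X\in\mathcal T_l(K)$ of rank $l$ and $0\ne Y\in\mathbb R^{k\times l}$. The column space is locally Lipschitz on $Z$. By Lemma 9, $Z$ is $D$-thin with
$$D=l(n-2)+1+kl=\nu+l^2+1 .$$
By Lemma 7, for almost every $\ell=(\ell_{U_1},\dots,\ell_{U_\nu})$ the set $Z(\ell)$ has $\sigma$-finite $\mathcal H^{l^2+1}$ measure. Fix such an $\ell$.

Consider the orbits of the action
$$(X,Y)\mapsto(tXS,YS),\qquad t>0,\quad S\in GL_l(\mathbb R).$$
The orbit map is an immersion, since $\dot tX+X\dot S=0$ and $Y\dot S=0$ imply $\dot t=0$ and $\dot S=0$. So the orbits are disjoint $\sigma$-compact sets of dimension $l^2+1$. The cones $\Lambda(K)$ and $\Lambda^\#(K^*)$, and hence the contacts, are constant on each orbit.

Let $(X,Y)\in Z(\ell)$. The first column $x$ of $X$ lies in a face $F$ of dimension at most $n-2$. The points $x\pm\delta w_i$ also lie in $F$, so $F$ contains a neighbourhood of $x$ in the column space of $X$. Consequently $(tXS,YS)\in Z(\ell)$ for all $(t,S)$ near $(1,I)$.

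Thus every orbit that meets $Z(\ell)$ meets it in a set of positive $\mathcal H^{l^2+1}$ measure. There can be only countably many such orbits. They give countably many cones $\Lambda(K)$, none of which depends on $\ell_{U_0}$. Each cone fits at most one function, so only countably many values of $\ell_{U_0}$ give a representation. Fubini's theorem completes the primal case.

In the dual case we parametrize $\Lambda^\#$ instead. The map $\Lambda\mapsto\Lambda^\#$ is an isometry for $\rho$, so the same proof applies. $\square$

### 3.3. Arbitrary representations

**Theorem 11.** *For almost every $f$ the following holds. If $\Lambda$ is a primal or dual representation of $f$ over $K\subseteq\mathbb R^n$, then $n\ge q+4$ and $\Lambda$ has at most $N(n)-1$ contacts with $f$.*

*Proof.* We use induction on $n\ge0$. Associate with $K$ countably many cones in spaces of smaller dimension. If $K$ is not solid, take $K$ in $\operatorname{lin}(K)$. Otherwise take its facets, each in its own span. Do the same for $K^*$. Discard the null sets given by the induction hypothesis for these cones and their duals in those spans. Also discard the null sets of Corollary 8 and Lemma 10.

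Let $\Lambda$ be a primal representation. If $(0,u)\in\Lambda$, then $\pm u\in\Lambda(K)$. So $u$ is orthogonal to all $v_f(\xi)$, and $u=0$. Hence $\Lambda$ is the graph of a linear map $\pi:L_0\to\mathbb R^k$ on a subspace $L_0$.

Put $L=\operatorname{lin}(L_0\cap K)$ and let $\Lambda'$ be the graph of $\pi|_L$. Then $\Lambda'(K)=\Lambda(K)$ and $\Lambda'^\#\supseteq\Lambda^\#$. So $\Lambda'$ is a primal representation that retains all contacts of $\Lambda$. Since the $u_f(\xi)$ span $\mathbb R^k$, we have $l:=\dim L\ge k$. Let $F$ be the smallest face of $K$ containing $L\cap K$.

*Case 1: $K$ is not solid, or $K$ is solid and $F$ is a facet.* Then $\Lambda'$ is a primal representation over one of the associated cones. Its contacts persist, as one sees by projecting $s$ orthogonally onto the span of that cone. The induction hypothesis gives the claim.

*Case 2: $K$ is solid and $\dim F\le n-2$.* Then $k\le l\le n-2$, so $n\ge q+4$. A basis of $L$ whose first vector lies in $\operatorname{relint}(L\cap K)$ belongs to $\mathcal T_l(K)$. By Lemma 10, the number of contacts is at most $l(n+q-l)-1\le N(n)-1$.

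*Case 3: $K$ is solid and $F=K$.* This is the only case when $n=0$. Here $L_0$ meets $\operatorname{int}(K)$, and (p1) gives $\Lambda(K)^*=\Lambda^\#(K^*)$. Hence $\Lambda$ is also a dual representation, and $v_f(\xi)\in\Lambda^\#(K^*)$ for all $\xi\in\Omega$.

By symmetry, the same three cases apply to a dual representation. The claim is therefore proved unless $\Lambda$ is both a primal and a dual representation and falls into Case 3 both times. But then $u_f(\xi)\in\Lambda(K)$ and $v_f(\xi)\in\Lambda^\#(K^*)$ for all $\xi$. Every point is a contact, which contradicts Corollary 8. $\square$

## 4. Strong duality over a fixed cone

### 4.1. The bound

Lemma 4 and Theorem 11 give our first main result.

**Theorem 12.** *Let $K\subseteq\mathbb R^n$ be a closed convex cone. For almost every $f\in\mathcal F$:*

*a) if $n\le q+3$, then $f$ has no model over $K$;*

*b) if $n\ge q+4$, then every model of $f$ over $K$ has at most $N(n)-1$ exact points.*

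The conclusion holds simultaneously for any countable list of cones, each with its own dimension. There is also a consequence for the closedness hypothesis in the generalized Farkas lemma [1, Theorem 9].

**Corollary 13.** *Let $K\subseteq\mathbb R^n$ be a closed convex cone. For almost every $f$ and every matrix $A$ with $\operatorname{cl}(A(K))=C_f$, the systems*
$$\text{I.}\ \ Ax=u_f(\xi),\ x\in K;\qquad\qquad \text{II.}\ \ A^Tz\in K^*,\ z^Tu_f(\xi)<0$$
*are both unsolvable for all but at most $N(n)-1$ points $\xi\in\Omega$.*

*Proof.* System II is unsolvable because $u_f(\xi)\in\operatorname{cl}(A(K))$. The graph $\Lambda$ of $A$ is a primal representation with $\Lambda^\#(K^*)=C_f^*$. Hence every $\xi$ for which system I is solvable is a contact, and Theorem 11 applies. $\square$

### 4.2. A cone that attains the bound

For $f\in\mathcal F$ put
$$\beta(f)=k^2-\dim\operatorname{span}\{v_f(\xi)u_f(\xi)^T\mid\xi\in\Omega\}.$$
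This is a local version of the bilinearity rank of a cone [16]. The matrices have trace zero, so $\beta(f)\ge1$. Call a cone *rational* if it is generated by finitely many rational vectors. The next two lemmas are proved in the appendix.

**Lemma 14.** *For almost every $f$ we have $\beta(f)=1$.*

**Lemma 15.** *For each $n\ge4$ there is a proper cone $K_n\subseteq\mathbb R^n$ with the following property. Let $\Gamma\subseteq G\subsetneq\mathbb R^{n-2}$, where $\Gamma$ is a rational proper cone and $G$ is a closed convex cone. Then there is a linear map $M$ such that $\Gamma\subseteq M(K_n)$ and $\operatorname{cl}(M(K_n))=G$.*

Lemma 15 lets us keep a rational cone inside the image. We now choose that cone so that it supplies many optimal solutions. Its generators follow the Cayley embedding of a Minkowski sum.

**Lemma 16.** *Let $n\ge q+4$ and $f\in\mathcal F$. Choose integers $n_1,n_2\ge0$ with $n_1+n_2=n-2-k$ and $|n_1-n_2|\le1$. Identify $\mathbb R^k$ with $E=\mathbb R^k\times\{0\}\subseteq\mathbb R^{k+n_2}$. There are a rational proper cone $\Gamma\subseteq\mathbb R^{n-2}$ and a surjective linear map $J:\mathbb R^{n-2}\to\mathbb R^{k+n_2}$ such that*

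*a) $E$ meets $\operatorname{int}(J(\Gamma))$;*

*b) $J(\Gamma)\cap E\subseteq C_f$;*

*c) $u_f(\xi)\in J(\Gamma)$ for at least $N(n)-\beta(f)$ points $\xi\in\Omega$.*

*Proof.* Note that $(k+n_1)(k+n_2)=N(n)$. Put $\nu=N(n)-\beta(f)$.

*Step 1: an initial configuration.* Consider the matrices
$$\binom{v_f(\xi)}{w}\binom{u_f(\xi)}{z}^{T},\qquad \xi\in\Omega,\quad z\in\mathbb R^{n_1},\quad w\in\mathbb R^{n_2}. \tag{8}$$
Since the $u_f(\xi)$ and the $v_f(\xi)$ each span $\mathbb R^k$, the span of (8) contains all matrices with zero upper left block. Its dimension is therefore $\nu$. Choose $(\xi_i,z_i,w_i)$, $i=1,\dots,\nu$, giving independent matrices. After a small perturbation the $\xi_i$ are distinct. Write $u_i=u_f(\xi_i)$ and $v_i=v_f(\xi_i)$.

Add finitely many indices $i>\nu$, with $w_i=0$ and with $u_i\in\operatorname{int}(C_f)$ of first coordinate $1$, so that their vectors $(u_i,z_i)$ span $\mathbb R^{k+n_1}$. Let $e_1,\dots,e_{n_2}$ be the standard basis of $\mathbb R^{n_2}$, let $e_0=-\sum_{j\ge1}e_j$, and let $e=(0,\dots,0,1)\in\mathbb R^k$. Define
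$$x^0_{ij}=\big(u_i-(w_i^Te_j)e,\ z_i,\ e_j\big),\qquad j=0,\dots,n_2,$$
$$J_\theta(u,z,w)=\binom uw+\theta\binom uz,\qquad \theta\in\mathbb R^{(k+n_2)\times(k+n_1)}.$$

We consider $\theta$ near $0$ and configurations $X=(x_{ij})$ near $X^0=(x^0_{ij})$. Then $J_\theta$ is surjective. The $x_{ij}$ span $\mathbb R^{n-2}$ and have positive first coordinates, so they generate a proper cone $\Gamma_X$.

*Step 2: generators of the section.* Let $\sigma$ assign an index $\sigma(j)$ to each $j=0,\dots,n_2$. The $\mathbb R^{n_2}$-components of the vectors $J_\theta x_{\sigma(j)j}$ are close to the $e_j$. So there are unique weights $\mu_j$ with sum $1$ such that
$$u_\sigma(\theta,X):=\sum_j\mu_jJ_\theta x_{\sigma(j)j}\in E .$$
The weights are positive, depend smoothly on $(\theta,X)$, and equal $1/(n_2+1)$ at $(0,X^0)$. Write $u_{[i]}$ when $\sigma$ is constantly $i$. The vector $\sum_iu_{[i]}$ is the image of a strictly positive combination of all generators of $\Gamma_X$. This proves a).

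The vectors $u_\sigma$ generate $J_\theta(\Gamma_X)\cap E$. To see this, suppose $\sum\lambda_{ij}J_\theta x_{ij}\in E$ with $\lambda\ge0$ and $\lambda\ne0$. For each $j$, the vectors $e_{j'}$ with $j'\ne j$ lie in an open half-space, and so do their small perturbations. Hence some $\lambda_{\sigma(j)j}$ is positive for every $j$. Subtracting the largest admissible multiple of the weights of $\sigma$ reduces the support of $\lambda$, and we repeat.

If $\sigma$ is not constantly equal to some $i\le\nu$, the average of the $u_{\sigma(j)}$ lies in $\operatorname{int}(C_f)$. Indeed, it involves either an interior point or two different points of the strictly convex graph. Multiplying all $w_i$ by one small positive number preserves independence in (8). We may therefore assume that all these $u_\sigma$ lie in $\operatorname{int}(C_f)$ at $(0,X^0)$, and hence also nearby.

*Step 3: making the configuration rational.* Put $\psi(\tau,\zeta,r)=r-\tau f(\zeta/\tau)$ and
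$$\Phi_i(\theta,X)=\psi(u_{[i]}(\theta,X)),\qquad i=1,\dots,\nu .$$
We have $u_{[i]}(0,X^0)=u_i$, $\psi(u_i)=0$ and $\nabla\psi(u_i)=v_i$. Moreover, $(v_i,w_i)$ is orthogonal to $J_0x^0_{ij}$ for every $j$. It follows that
$$\Phi_i(\theta,X^0)=\binom{v_i}{w_i}^T\theta\binom{u_i}{z_i}+O(\|\theta\|^2).$$
By the choice in Step 1, the derivative of $\Phi$ with respect to $\theta$ is surjective. The implicit function theorem gives, for every $X$ close to $X^0$, a small $\theta$ with $\Phi(\theta,X)=0$.

Take $X$ rational, $\Gamma=\Gamma_X$ and $J=J_\theta$. For $i\le\nu$, the vector $u_{[i]}$ is a positive multiple of $u_f(\xi_i')$, where the $\xi_i'$ are close to the $\xi_i$ and thus distinct. All other $u_\sigma$ lie in $\operatorname{int}(C_f)$. This proves b) and c). $\square$

**Theorem 17.** *Let $n\ge q+4$. Every $f\in\mathcal F$ has a model over $K_n$ such that*

*a) for all $\xi\in\Omega$, program (1) is strictly feasible, $p^*(\xi)=d^*(\xi)$, and $\mathcal D^*(\xi)$ is nonempty and bounded;*

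*b) there are at least $N(n)-\beta(f)$ exact points.*

*For almost every $f$, this model has exactly $N(n)-1$ exact points.*

*Proof.* Take $\Gamma$ and $J$ from Lemma 16, and put $G_0=\Gamma+J^{-1}(C_f)$. Then $J(G_0)=J(\Gamma)+C_f$, so $J(G_0)\cap E=C_f$. By (p2),
$$\operatorname{cl}(J(G_0))\cap E=C_f,\qquad \operatorname{int}(J(G_0))\cap E=\operatorname{int}(C_f),$$
where the last interior is taken in $E$. In particular, $G=\operatorname{cl}(G_0)$ is not the whole space.

Let $M$ be given by Lemma 15. It is surjective because $\Gamma$ is solid. The cones $JM(K_n)$ and $J(G_0)$ have the same closure, so (p3) gives
$$JM(K_n)\cap E\subseteq C_f,\qquad JM(\operatorname{int}K_n)\cap E=\operatorname{int}(C_f). \tag{9}$$
Consider the program
$$\inf\{r\mid JMx=((1,\xi,r),0),\ x\in K_n\}.$$
It has the form (1): the $k$-th row of $JM$ is $c^T$, and the remaining rows form a matrix $A$ of full row rank. By (9), it is strictly feasible and has value $f(\xi)$. Theorem 1 gives a).

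Since $J(\Gamma)\subseteq JM(K_n)$, the infimum is attained at the points in Lemma 16 c). This gives b). The last statement follows from Lemma 14 and Theorem 12. $\square$

**Remark 18.** For almost every $f$, the $N(n)-1$ nonempty primal optimal sets in this model are all unbounded. Otherwise (2) would be strictly feasible by Theorem 1 b). Its feasible set does not depend on $\xi$, so every point would then be exact.

### 4.3. The size of nearly optimal solutions

We finally measure how far boundedness must fail. Let $\mathcal L$ be the set of convex functions on $\Omega$ that are bounded by $1$ in absolute value and have Lipschitz constant at most $1$. By Bronshtein's theorem [17], the logarithm of the least number of sets of uniform diameter at most $\varepsilon$ that cover $\mathcal L$ has exact order $\varepsilon^{-q/2}$ as $\varepsilon\to0$.

For $0<\varepsilon<1$, let $R_K(\varepsilon)$ be the infimum of the numbers $R$ with the following property: every $f\in\mathcal L$ has a model over $K$ in which, for each $\xi\in\Omega$, there are feasible $x$ and $(y,s)$ with
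$$x^Ts\le\varepsilon,\qquad \|x\|\le R,\qquad \|s\|\le R .$$
If there is no such $R$, put $R_K(\varepsilon)=\infty$.

**Theorem 19.** *There are $\kappa_1,\kappa_2>0$, depending only on $q$, such that the following hold.*

*a) For every closed convex cone $K\subseteq\mathbb R^n$ and all $\varepsilon$ below a threshold depending only on $n$ and $q$,*
$$\log R_K(\varepsilon)\ge\kappa_1(n+q)^{-2}\varepsilon^{-q/2}.$$

*b) There is a proper cone $\widetilde K\subseteq\mathbb R^{q+4}$ with $\log R_{\widetilde K}(\varepsilon)\le\kappa_2\varepsilon^{-q/2}$. The models can be chosen independently of $\varepsilon$, with zero gap and a unique primal optimal solution for every $\xi$.*

*Proof.* a) We use a counting argument of the kind applied to extended formulations in [18]. For small $\varepsilon$, choose at least $\exp(\kappa\varepsilon^{-q/2})$ functions in $\mathcal L$ with pairwise uniform distances greater than $5\varepsilon$, where $\kappa=\kappa(q)>0$. Suppose they have models with the above property for some $R$, and form the relations (5).

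Consider two of the functions. Multiplying a point where they differ by more than $5\varepsilon$ by $1-\varepsilon/\sqrt q$ gives a point $\xi$ at distance at least $\varepsilon/\sqrt q$ from the boundary. After naming the functions suitably, $f'(\xi)>f(\xi)+3\varepsilon$.

Take the primal point $x$ at $\xi$ in the model of $f$, and put $u=(1,\xi,c^Tx)$. Then $f(\xi)\le c^Tx\le f(\xi)+\varepsilon$. Take the dual point at $\xi$ in the model of $f'$, and let $(s',v')$ be its vector (6). This dual point defines an affine minorant of $f'$ whose value at $\xi$ is at least $f'(\xi)-\varepsilon$. The slope of that minorant therefore has norm at most $1+\sqrt q$.

Thus $\|u\|,\|v'\|\le\kappa'$ for a constant $\kappa'=\kappa'(q)$, and $u^Tv'<-\varepsilon$. By (4), the two relations are at distance greater than $\varepsilon/(R+\kappa')^2$. All projectors lie in the unit ball of a normed space of dimension $(n+k)^2$. Comparing volumes gives
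$$\exp(\kappa\varepsilon^{-q/2})\le\big(1+2(R+\kappa')^2/\varepsilon\big)^{(n+k)^2},$$
which implies a).

b) For $j\ge1$, partition $\mathcal L$ into $m_j$ classes of diameter at most $2^{-j}$, with $\log m_j=O(2^{jq/2})$. Let $a_j(f)\in\{0,\dots,m_j-1\}$ be the class of $f$. Put
$$\lambda_j=\prod_{i\le j}(2m_i)^{-1},\qquad t(f)=\sum_{j\ge1}2a_j(f)\lambda_j\in[0,1].$$
The terms after the $j$-th sum to at most $\lambda_j$. So $|t(f)-t(f')|<\lambda_j$ implies that the first $j$ digits agree, and hence $\|f-f'\|_\infty\le2^{-j}$. Also $\log(1/\lambda_j)=O(2^{jq/2})$.

Let $\widetilde K$ be the closed convex cone generated by
$$\big(t(f)^2,\,t(f),\,1,\,\xi,\,r\big),\qquad f\in\mathcal L,\quad \xi\in\Omega,\quad f(\xi)\le r\le2 .$$
These vectors are bounded, span $\mathbb R^{q+4}$, and have third coordinate $1$. So $\widetilde K$ is proper.

Given $f$, put $t=t(f)$ and minimize the last coordinate over $\widetilde K$, with the other coordinates fixed at $(t^2,t,1,\xi)$. The point $x=(t^2,t,1,\xi,f(\xi))$ is feasible. For a subgradient $g$ of $f$ at $\xi$, let $s_j$ be the linear functional whose value at $(t'^2,t',1,\xi',r')$ is
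$$r'-f(\xi)-g^T(\xi'-\xi)+2^{-j}+(2+2\sqrt q)\lambda_j^{-2}(t'-t)^2 .$$
This is nonnegative on every generator. If $|t'-t|<\lambda_j$, use $r'\ge f(\xi')-2^{-j}$. Otherwise the last term is at least $2+2\sqrt q$, which dominates the first three.

The last coordinate of $s_j$ is $1$, so $s_j$ is a feasible dual slack. Moreover $x^Ts_j=2^{-j}$. Hence $p^*(\xi)=d^*(\xi)=f(\xi)$ and $\mathcal P^*(\xi)=\{x\}$. Finally, $\|x\|=O(1)$ and $\log\|s_j\|=O(2^{jq/2})$. Taking $j=\lceil\log_2(1/\varepsilon)\rceil$ proves b). $\square$

By scaling the objective, every $f\in\mathcal F$ has a model over $\widetilde K$. Table 1 compares the three constructions.

*Table 1. Optimal sets in the models above, for almost every $f\in\mathcal F$. The gap is zero for all $\xi\in\Omega$ in each row.*

| Cone | Dimension | $\mathcal P^*(\xi)$ | $\mathcal D^*(\xi)$ |
|---|---|---|---|
| $C_f$, depending on $f$ | $q+2$ | one point | nonempty, bounded |
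| $\widetilde K$, fixed | $q+4$ | one point | nonempty at no more than $(q+2)^2-1$ points |
| $K_n$, fixed | $n\ge q+4$ | nonempty at exactly $N(n)-1$ points, and unbounded there | nonempty, bounded |

## 5. Conclusions

For smooth strongly convex functions on a cube, either half of the boundedness theorem of [1] can be arranged over a single cone of dimension $q+4$, and no smaller dimension suffices. The two halves cannot be combined over any fixed cone. Even when unbounded optimal sets are allowed, almost every such function admits a primal-dual optimal pair with zero gap at no more than $\lfloor(n+q)^2/4\rfloor-1$ parameter values, and this number is attained for $n\ge q+4$.

We have not determined the corresponding sharp number when the number of equality constraints is also prescribed, or the optimal dependence on $n$ in Theorem 19.

## Appendix A. Proofs of lemmas

*Proof of Lemma 5.* The coefficient space and the space of relations are compact and metrizable. The vectors $u_f(\xi)$ and $v_f(\xi)$ depend continuously on $\xi$ and the coefficients. Having an $R$-contact in $U$ is therefore a closed condition, and we take the union over integers $R$.

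The set $\{(\Lambda,u)\mid u\in\Lambda(K)\}$ is $\sigma$-compact. For fixed $\xi$ and $j$, each of the conditions
$$\exists u\in\Lambda(K):\ \|u-u_f(\xi)\|\le1/j,\qquad\quad \exists u\in\Lambda(K):\ u^Tv_f(\xi)\le-1/j$$
thus defines a $\sigma$-compact set. The relation is a primal representation exactly when the first condition holds and the second fails for all $j\ge1$ and all rational $\xi\in\Omega$. The dual case is symmetric. $\square$

*Proof of Lemma 14.* For $\xi\in\Omega$, $r\in\mathbb R$ and $g\in\mathbb R^q$, put $u=(1,\xi,r)$ and $v=(g^T\xi-r,-g,1)$. For fixed $u$, these vectors $v$ span $u^\perp$. If a matrix $T$ satisfies $v^TTu=0$ for all such pairs, then every vector in an open cone is an eigenvector of $T$. So $T$ is scalar. Hence the matrices $vu^T$ span a space of dimension $k^2-1$.

Choose $k^2-1$ triples $(\xi_i,r_i,g_i)$ giving independent matrices, with distinct $\xi_i$. For these fixed $\xi_i$, the Gram determinant of the matrices is a nonzero polynomial in the $r_i$ and $g_i$. By (3), the values $(f(\xi_i),\nabla f(\xi_i))$ have an absolutely continuous joint distribution. The determinant is therefore almost surely nonzero at these values. $\square$

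*Proof of Lemma 15.* We adapt the dual of the construction in [6]. Enumerate the rational proper cones in $\mathbb R^{n-2}$ as $\Gamma_1,\Gamma_2,\dots$ Choose invertible linear maps $S_j$ such that $(S_j\Gamma_j)^*$ is generated by $\{1\}\times Q_j$, where $Q_j$ is a full-dimensional polytope in the unit ball of $\mathbb R^{n-3}$.

The nonempty compact convex subsets of $Q_j$ form a compact metric space under the Hausdorff distance. This space is the image of a Cantor set $T_j\subset(1/(j+1),1/j)$ under a continuous map $t\mapsto Q(t)$ [13, Theorem 4.18]. Put $T=\bigcup_jT_j$ and
$$K_n=\{(\alpha_0,\alpha_1,\alpha_2,z)\mid \alpha_0+\alpha_1t+\alpha_2t^2+z^Tw\ge0\ \text{ for all }t\in T,\ w\in Q(t)\}.$$
This is a closed convex cone with $(1,0,0,0)$ in its interior. It contains no line, because $T$ is infinite and some $Q(t)$ is full-dimensional.

Let $\Gamma_j\subseteq G\ne\mathbb R^{n-2}$. Then $(S_jG)^*$ is generated by $\{1\}\times Q(t)$ for some $t\in T_j$, so
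$$S_jG=\{(r,z)\mid r+z^Tw\ge0\text{ for all }w\in Q(t)\}.$$
The map $M_t(\alpha,z)=(\alpha_0+\alpha_1t+\alpha_2t^2,z)$ sends $K_n$ into $S_jG$.

Let $(r,z)$ belong to $\operatorname{int}(S_jG)$ or to $S_j\Gamma_j$. Then $r+z^Tw\ge0$ for all $w\in Q(t')$ and all $t'\in T$ close to $t$. In the first case this follows from continuity of $Q$, and in the second from $Q(t')\subseteq Q_j$. All the sets $Q(t')$ lie in the unit ball. So for sufficiently large $\lambda$,
$$r+\lambda(t'-t)^2+z^Tw\ge0\qquad\text{for all }t'\in T,\ w\in Q(t').$$
Hence $(r,z)\in M_t(K_n)$. The map $M=S_j^{-1}M_t$ has the required properties. $\square$
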